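# Trainable Frequencies Determine IQP Born Machines on Expanders up to Porter–Thomas Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Pielawa, Dunjko and Wang showed that the critical rank decides which Fourier frequencies of an IQP circuit Born machine are trainable, and also whether its output anti-concentrates. We ask how much of the output distribution the trainable frequencies determine. We answer this for randomly initialized circuits on graphs whose critical rank expands. The low-weight Fourier truncation $g$ of the output distribution $q$ is itself a probability distribution, and it can be evaluated and sampled in classical polynomial time from the trainable frequencies alone. The ratio $q/g$ is asymptotically a unit exponential variable, so the sampler has total variation error $1/e+o(1)$. Neither noise nor anti-concentration is assumed. The result covers constant-depth circuits whose expected collision probability exceeds that of the uniform distribution by an exponential factor. For Erdős–Rényi graphs with edge probability $c\ln n/n$, independent bits already reach error $1/e$ for every $c>1$. At the anti-concentration threshold $c=2$, the rescaled output probabilities converge to an exponential times a log-normal variable, whose second moment is the constant $2\sqrt e$ found by Shen et al.

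## 1 Introduction

Instantaneous Quantum Polynomial Circuit Born Machines (IQP-QCBMs) are generative models that are trained classically and sampled on quantum hardware [2]. Training compares Fourier coefficients of the model with those of the data through the maximum mean discrepancy (MMD). Shen et al. [1] attached a critical rank $r^a$ to each frequency $a$ and proved that its gradient variance is of order $2^{-r^a}$. At random initialization, the optimizer therefore sees only the frequencies with $r^a=O(\log n)$, which we call *trainable*.

Sampling hardness concerns the whole distribution, in total variation distance. This suggests a question: **how much of the output distribution is fixed by the trainable frequencies, and what is the remainder?**

The question is most interesting where anti-concentration fails. There the low frequencies carry unbounded Fourier mass, but so can the high ones, and Parseval's identity gives no useful bound on the error of a truncation. A truncation need not even be nonnegative.

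We show that on expanding architectures the output factorizes as $q(x)=g(x)Y(x)$. The *envelope* $g$ is a probability distribution that can be reconstructed in polynomial time from the trainable frequencies. The remainder $Y$ follows the Porter–Thomas law, whatever the graph. Table 1 summarizes the examples.

**Table 1.** Summary of the results. The expected collision probability is $\mathcal Z/2^n$. Edge angles are uniform, except in the last row, where they are $\pm\pi/8$.

| Architecture | $\mathcal Z$ | Classical model at distance $1/e+o(1)$ |
|---|---|---|
| Erdős–Rényi, $c>2$ | $\to2$ | uniform bits |
| Erdős–Rényi, $c=2$ | mean $\to2\sqrt e$ | independent bits |
| Erdős–Rényi, $1<c<2$ | $\to\infty$ | independent bits |
| Regular expander of degree $\lceil c\log_2n\rceil$, $0<c<1$ | $\exp(\Omega(n^{1-c}))$ | envelope $g$ |
| Random regular graph of large constant degree | $\exp(\Omega(n))$ | envelope $g$ |

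## 2 Background and related work

**Notations.** Let $G=(V,E)$ be a graph on $V=[n]$ with maximum degree $\Delta\ge2$. We identify vectors in $\mathbb F_2^n$ with subsets of $V$. The closed neighborhood of $a$ is $N[a]$, and $\partial a=N[a]\setminus a$. Total variation distance is $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$. "With high probability" means with probability tending to one as $n\to\infty$.

**Definition 2.1 (IQP-QCBM on a graph).** The output distribution and its characteristic function are
$$q(x)=\Big|\langle x|H^{\otimes n}\prod_{v\in V}e^{i\theta_vZ_v}\prod_{uv\in E}e^{i\theta_{uv}Z_uZ_v}|+\rangle^{\otimes n}\Big|^2,\qquad C(a)=\sum_xq(x)(-1)^{a\cdot x}.$$

For these generators the critical rank is $r^a=|N[a]|$. For uniform angles, Shen et al. [1] prove that $\mathbb E\,C(a)^2=2^{-r^a}$ (see also [4]). Hence $\mathbb E\sum_xq(x)^2=\mathcal Z/2^n$, where $\mathcal Z=\sum_a2^{-r^a}$. On $G(n,c\ln n/n)$, they show that $\mathbb E_G\mathcal Z$ tends to $\infty$, $2\sqrt e$ or $2$ according as $c<2$, $c=2$ or $c>2$.

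Bremner, Montanaro and Shepherd [3] sample IQP circuits by Fourier truncation, assuming both noise and anti-concentration. Truncations have also been studied as surrogates for Born machines [5], although naive truncation has no general guarantee [6]. Recent classical samplers for noiseless Born machines control the MMD, selected moments, or few-qubit marginals [6, 7, 8]. Those guarantees allow the full total variation distance to tend to one. For shallow circuits, output probabilities can be estimated in polynomial time to additive error [9], which does not resolve exponentially small probabilities.

Porter–Thomas statistics around a flat background have been proved for brickwork circuits of polynomial [10] and linear [11] depth. Exponential fluctuations around a nonuniform background were proposed by Mark et al. [12]. McGinley and Schuster [13] derive them for states assumed to form a Scrooge design, and Liu et al. [14] study a Scrooge hypothesis for shallow circuits. To our knowledge, such a law has not previously been proved for a constant-depth ensemble with an efficiently samplable background.

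Our proofs use several existing ideas. Polymer models on expanders appear in Jenssen, Keevash and Perkins [17], and polymer models for quantum expectation values in Mann and Minko [18]. Lemma A.2 adapts the Gruber–Kunz recursion [19], truncated in the manner of Weitz [20]. The final integration by parts is a weighted form of Meckes's Stein method for Laplace eigenfunctions [21].

## 3 Main results

Section 3.1 describes the architectures. Section 3.2 constructs the envelope, and Section 3.3 identifies the remainder. Section 3.4 applies both results across the Erdős–Rényi threshold.

### 3.1 Architectures with expanding critical rank

**Definition 3.1 (Rank expander).** A graph is a *$\lambda$-rank expander* if
$$r^a\ge\min\{\lambda|a|,\ 0.99n\}\qquad\text{for all }a\subseteq V.$$

We consider sequences of $\lambda$-rank expanders, where $\lambda$ and $\Delta$ may depend on $n$. All angles are independent, and the single-qubit angles are uniform on $[0,2\pi)$. We treat two settings.

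- **(U)** The edge angles are uniform on $[0,2\pi)$, $\lambda\ge c_0\ln n$ for some constant $c_0>0$, and $\ln\Delta=o(\lambda)$.
- **(D)** The edge angles are uniform on $\{\pm\pi/8\}$, $\lambda\ge\lambda_0\ln\Delta$ for a sufficiently large absolute constant $\lambda_0$, and every ball of radius $200(\ln n)/\lambda$ contains at most one cycle.

Setting (U) uses the parameter distribution of [1]. Setting (D) permits constant degree.

**Example 3.2 (Sparse Erdős–Rényi graph).** For every fixed $c>1$, the graph $G(n,c\ln n/n)$ satisfies the conditions of (U) with high probability. The proof is in Appendix A.4.

**Example 3.3 (Regular expander).** Let $G$ be $d$-regular, with all nontrivial adjacency eigenvalues at most $\mu$ in absolute value. Following Tanner [22], apply Cauchy–Schwarz to the number of neighbors that each vertex has in $a$:
$$d^2|a|^2\le r^a\big(d^2|a|^2/n+\mu^2|a|\big).$$
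Thus $G$ is a rank expander with $\lambda=d^2/(100\mu^2)$. Setting (U) applies whenever $\mu=O(\sqrt d)$ and $d=\Omega(\log n)$, however small the latter constant. On the other hand, $r^a\le(d+1)|a|$ gives $\mathcal Z\ge(1+2^{-d-1})^n$.

**Example 3.4 (Constant depth).** Fix a large $d$ and take a random $d$-regular graph. With high probability, $\mu\le2\sqrt d$ [23], and every ball of radius $\lfloor\frac15\log_{d-1}n\rfloor$ contains at most one cycle [24, Lemma 2.1]. So (D) holds with $\lambda=d/400$, and the circuit needs at most $d+1$ layers of two-qubit gates. Output bits at mutual distance at least three are independent, with biases $2^{-d/2}\cos2\theta_v$. The distance from $q$ to the uniform distribution therefore tends to one.

### 3.2 The envelope is classical

Define the envelope by
$$g(x)=2^{-n}\sum_{|a|\le n/100}C(a)(-1)^{a\cdot x}.$$
It sums to one, but it has exponentially many terms of both signs.

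**Theorem 3.5 (Trainable frequencies determine the envelope).** Assume (U) or (D), and fix $k>0$. There is a classical polynomial-time algorithm such that, with high probability over $\theta$:

1. $g(x)>0$ for every $x$;
2. the algorithm evaluates $g(x)$, for any given $x$, to relative error $n^{-k}$;
3. the algorithm samples from $g$ to total variation error $n^{-k}$.

The algorithm uses $\theta$ only through polynomially many values $C(a)$ with $r^a=O(\log n)$.

Running time is counted in real arithmetic operations, including evaluations of trigonometric functions.

Every discarded frequency has $r^a\ge0.99n$. Hence, for any fixed kernel with spectral probability measure $\Lambda$, the expected squared MMD between $q$ and $g$ is
$$\sum_{|a|>n/100}\Lambda(a)2^{-r^a}\le2^{-0.99n}.$$
The next result describes what this loss misses.

### 3.3 The remainder is Porter–Thomas

**Theorem 3.6 (Porter–Thomas law relative to the envelope).** Assume (U) or (D). For every $s\ge0$,
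$$\Pr_{x\sim g}\big[q(x)>s\,g(x)\big]\to e^{-s}.$$
Moreover,
$$\sum_x\frac{q(x)^2}{g(x)}\to2,\qquad d_{\rm TV}(q,g)\to\frac1e,\qquad D_{\rm KL}(q\|g)\to1-\gamma_{\rm E},$$
where $\gamma_{\rm E}$ is Euler's constant. All limits hold in probability over $\theta$.

These are statements about a single typical circuit. Its collision probability relative to $g$ takes the Porter–Thomas value $2$, even when $\mathcal Z$ is exponentially large. With Theorem 3.5, we obtain a polynomial-time sampler for the noiseless circuit with error $1/e+o(1)$. We also obtain $q(x)$ to within a constant factor, outside a set of outcomes of arbitrarily small $q$-mass.

The main step is a Wick formula for four amplitudes (Lemma A.3). It holds with exponentially small error against any weight that is analytic and moderately bounded in a complex strip of single-qubit angles. The envelope has no zeros in that strip, so $1/(2^ng)$ can serve as such a weight. This removes the divergence of $\mathcal Z$.

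### 3.4 Erdős–Rényi graphs across the threshold

Let $q^\otimes$ be the product of the one-qubit marginals of $q$:
$$q^\otimes(x)=\prod_v\frac{1+(-1)^{x_v}m_v}2,\qquad m_v=C(\{v\})=\cos2\theta_v\prod_{u\sim v}\cos2\theta_{uv}.$$

**Corollary 3.7.** Let $G\sim G(n,c\ln n/n)$ with fixed $c>1$, and take uniform angles. Then $d_{\rm TV}(g,q^\otimes)\to0$, and hence $d_{\rm TV}(q,q^\otimes)\to1/e$. For a uniformly random $x$ and a unit exponential variable $\mathcal E$:

- (a) if $c>2$, the law of $2^nq(x)$ converges to that of $\mathcal E$;
- (b) if $c=2$, it converges to that of $\mathcal E\,e^{\mathcal N}$, where $\mathcal N$ is an independent normal variable with mean $-1/4$ and variance $1/2$;
- (c) if $1<c<2$, it converges to the point mass at zero.

All limits hold in probability over $(G,\theta)$.

The limit in (b) has second moment $2\sqrt e$, the value computed in [1]. Part (c) shows that for $1<c<2$ even the weak form of anti-concentration used in hardness proofs fails. Divergence of $\mathcal Z$ alone does not imply this.

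Park and Kastoryano [15] reported numerically a regime that is anti-concentrated but not Porter–Thomas. Among fixed $c>1$, this happens asymptotically only at $c=2$. For related corrections to Porter–Thomas statistics in chaotic circuits, see [16].

## 4 Conclusions and Limitations

On rank expanders, the trainable frequencies determine a classical distribution that accounts for the output of an IQP-QCBM up to a universal exponential factor. The remainder costs $1-\gamma_{\rm E}$ nats of relative entropy in total, regardless of the number of qubits, and it contributes exponentially little to any fixed MMD loss.

There are four limitations. First, the results concern random parameters and gates on at most two qubits, so they do not cover trained models. Second, we do not treat uniform edge angles at constant degree, or Erdős–Rényi graphs with $c\le1$. Both have rare, nearly deterministic bits, for which our zero-freeness argument fails. Third, the constants are not optimized, and the degree required in Example 3.4 and the exponent of the running time are very large. Finally, we prove no hardness result. Whether an efficient classical sampler can beat $1/e$ remains open.

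## A Proof of Theorems

Throughout, $n$ is sufficiently large.

### A.1 Preliminaries

**Amplitudes.** Write $\varphi=(\theta_v)_v$ for the single-qubit angles and $\vartheta$ for the edge angles. Let $\int$ be the normalized integral over $\varphi\in[0,2\pi)^n$, and let $\partial_j=\partial/\partial\varphi_j$. For $z\in\{\pm1\}^n$, put $\chi_s(z)=\prod_{v\in s}z_v$, and let $z^a$ be $z$ with its signs on $a$ reversed. Define
$$\Psi(z)=\sum_v\varphi_vz_v+\sum_{uv\in E}\theta_{uv}z_uz_v,\qquad A_x=2^{-n/2}\sum_z\chi_x(z)e^{i\Psi(z)}.$$
Then $q(x)=2^{-n}|A_x|^2$, $\partial_jA_x=iA_{x+e_j}$, and $A_x(\varphi+\frac\pi2y)=i^{|y|}A_{x+y}(\varphi)$. Also,
$$A_x\overline{A_y}=\sum_a(-1)^{a\cdot y}C(a;x+y),\qquad C(a;s):=\mathbb E_z\,\chi_s(z)e^{i(\Psi(z)-\Psi(z^a))},\tag{1}$$
and $C(a;0)=C(a)$.

For $u\in\partial a$, let $h_u=2\sum_{v\in a,\,v\sim u}\theta_{uv}z_v$. Averaging the signs outside $a$ gives, for $t\in\mathbb C^n$,
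$$w_a(\varphi,t):=\sum_sC(a;s)\prod_{v\in s}t_v=\mathbb E_z\prod_{v\in a}(1+t_vz_v)e^{2i\varphi_vz_v}\prod_{u\in\partial a}(\cos h_u+it_u\sin h_u).\tag{2}$$

Set $R=250$. For a trigonometric polynomial $F(\varphi)$, define
$$\|F\|_0=\sum_{\mathbf k}|\hat F(\mathbf k)|,\qquad\|F\|_R=\sum_{\mathbf k}|\hat F(\mathbf k)|e^{-R|\mathbf k|_1}.$$
The first norm is submultiplicative. It dominates both the second norm and the supremum over real $\varphi$.

In both settings, $\mathbb Ee^{4i\theta_{uv}}=0$. For fixed $z$, the $h_u$ are therefore independent with $\mathbb E\cos^2h_u=\mathbb E\sin^2h_u=1/2$. So (2) gives $\mathbb E\,C(a)^2=2^{-r^a}$ in both settings, as well as
$$C(a;s)=0\ \text{ unless }s\subseteq N[a],\qquad\|C(a;s)\|_0\le1,\qquad\mathbb E_\vartheta\|C(a;s)\|_0\le2^{-(r^a-|a|)/2}.\tag{3}$$

**Polymers.** A nonempty set is *linked* if it is connected when vertices at distance at most two in $G$ are joined. The linked components of a set have disjoint closed neighborhoods, and $w_a$ factorizes over the components of $a$. A *polymer* is a linked set $\gamma$ with $r^\gamma\ge\lambda|\gamma|$. Let $\mathcal P$ consist of the sets all of whose components are polymers, including $\emptyset$. Then
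$$a\in\mathcal P\ \Rightarrow\ |a|\le n/\lambda\le n/100,\qquad a\notin\mathcal P\ \Rightarrow\ r^a\ge0.99n.$$

Let $K_{x,y}$ be the sum in (1) restricted to $a\in\mathcal P$, and let $K^+_{x,y}$ be the sum restricted to $|a|\le n/100$. By the binary entropy bound, at most $2^{0.081n}$ sets have size at most $n/100$, and at most $2^{0.046n}$ have size at most $n/200$. Thus (3) gives
$$\|K_{x,y}\|_0,\ \|K^+_{x,y}\|_0\le2^{0.081n},\qquad\mathbb E_\vartheta\|K^+_{x,y}-K_{x,y}\|_0\le2^{-0.4n}.\tag{4}$$

We use a constant $\alpha\in(0,1/200]$ and assume
$$\alpha\lambda\ge\max\{2R+2,\ \ln(e\Delta^2),\ \ln(4/\alpha)\}.\tag{5}$$
In (U), this eventually holds for every constant $\alpha$. In (D), we take $\alpha=1/200$ and choose $\lambda_0$ so that it holds. Put $\epsilon=e^{-\alpha\lambda}$. Then $\epsilon\le\alpha/4$, $(1-\epsilon)^{-1}\le e^\alpha$, and $e^{3\epsilon n}\le2^{n/100}$.

By the standard bound on connected subgraphs, at most $(e\Delta^2)^{\ell-1}$ linked sets of size $\ell$ contain a given vertex. So the number of polymers of rank $r$ with $v\in N[\gamma]$ is at most
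$$(\Delta+1)\sum_{1\le\ell\le r/\lambda}(e\Delta^2)^{\ell-1}\le e^{\alpha r}.$$
Every polymer has rank at least $\lambda$. Consequently,
$$\sum_{\gamma:\,v\in N[\gamma]}e^{-3\alpha r^\gamma}\le\frac{\epsilon^2}{1-e^{-2\alpha}}\le\epsilon.\tag{6}$$

**Lemma A.1.** Let $b_\gamma=\mathbb E_z\prod_{u\in\partial\gamma}\max\{|\cos h_u|,1/2\}$. For a suitable constant $\alpha$, the event
$$\mathcal T=\{\vartheta:\ b_\gamma\le e^{-10\alpha r^\gamma}\text{ for every polymer }\gamma\}$$
holds with high probability.

*Proof.* Write $r=r^\gamma$, and note that $|\partial\gamma|\ge r/2$.

In (U), for fixed $z$ the $h_u$ are independent and uniform modulo $2\pi$. Let $\nu=\Pr[|\cos h_u|>e^{-40\alpha}]$, which tends to zero with $\alpha$. If the product in $b_\gamma$ exceeds $e^{-10\alpha r}$, then at least $r/4$ of these events occur. This has probability at most $2^r\nu^{r/4}$. A union bound over the signs on $\gamma$ and over all polymers gives
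$$\Pr[\mathcal T^c]\le n\sum_{r\ge c_0\ln n}(8\nu^{1/4})^r,$$
which tends to zero when $\alpha$ is small enough.

In (D), each factor has second moment at most $3/4$, so $\mathbb Eb_\gamma\le(3/4)^{r/4}\le e^{-0.07r}$. By Markov's inequality, the probability that some polymer with $r\ge100\ln n$ violates the bound is at most $n\sum_{r\ge100\ln n}e^{-0.015r}=o(1)$.

If $r<100\ln n$, then $N[\gamma]$ lies in a ball of radius $2|\gamma|\le200(\ln n)/\lambda$, so it spans at most one cycle. Suppose $\ell$ vertices of $\partial\gamma$ have two or more neighbors in $\gamma$. Counting their edges to $\gamma$ gives $2\ell\le\ell+|\gamma|$. Hence at least $r-2|\gamma|\ge r/2$ vertices of $\partial\gamma$ have exactly one neighbor in $\gamma$. Each contributes a factor $2^{-1/2}$, so $b_\gamma\le2^{-r/4}\le e^{-10\alpha r}$. ∎

Let $\Omega=\{(\varphi,t):|\operatorname{Im}\varphi_v|<R+1,\ |t_v|<\alpha\text{ for all }v\}$. On $\mathcal T$, formula (2) gives throughout $\Omega$
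$$|w_\gamma|\le e^{(2R+2)|\gamma|}(1+2\alpha)^{r^\gamma}b_\gamma\le e^{-7\alpha r^\gamma}.\tag{7}$$
Differentiating (2) shows that each first partial derivative of $w_\gamma$ is bounded by $2e^{-7\alpha r^\gamma}$.

### A.2 Proof of Theorem 3.5

**Lemma A.2.** Give the polymers arbitrary complex weights with $|w_\gamma|\le e^{-7\alpha r^\gamma}$. For $U\subseteq V$, let $P_U$ be the sum of $\prod_\gamma w_\gamma$ over families of polymers with pairwise disjoint $N[\gamma]\subseteq U$.

(a) $P_U\ne0$, and for $v\in U$ the ratio $\rho(U,v)=P_U/P_{U\setminus v}$ satisfies $|\rho(U,v)-1|\le\epsilon$. In particular,
$$e^{-2\epsilon n}\le|P_V|\le e^{\epsilon n},\qquad|P_{V\setminus N[\gamma]}/P_V|\le(1-\epsilon)^{-r^\gamma}\le e^{\alpha r^\gamma}.$$

(b) From the weights of the polymers of rank at most $L$, one can compute $\rho(U,v)$ to error $e^{-\alpha L}$ in $2^{O(L)}\mathrm{poly}(n)$ operations.

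*Proof.* We use induction on $|U|$. Separating the polymer whose neighborhood covers $v$ gives
$$\rho(U,v)=1+\sum_{\gamma:\,v\in N[\gamma]\subseteq U}w_\gamma\frac{P_{U\setminus N[\gamma]}}{P_{U\setminus v}}.\tag{8}$$
Removing vertices one at a time writes the last fraction as a product of $r^\gamma-1$ inverse ratios for smaller sets. Its modulus is at most $(1-\epsilon)^{-r^\gamma}\le e^{\alpha r^\gamma}$, so (6) proves (a).

For (b), define $\rho_L$ by the same recursion. Keep only polymers with $r^\gamma\le L$, and use $\rho_{L-r^\gamma}$ for their inverse ratios. The same estimate gives $|\rho_L-1|\le\epsilon$.

We claim that $|\rho_L-\rho|\le e^{-\alpha L}$. The omitted polymers contribute at most $\epsilon e^{-\alpha L}$. By induction on $L$, a retained polymer of rank $r$ contributes an error of at most
$$|w_\gamma|\,r\,e^{\alpha r}e^{-\alpha(L-r)}\le\alpha^{-1}e^{-4\alpha r}e^{-\alpha L}.$$
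The total is at most $(\epsilon+\epsilon/\alpha)e^{-\alpha L}\le e^{-\alpha L}$.

The number of recursive calls satisfies $N(L)\le1+\sum_{\lambda\le r\le L}re^{\alpha r}N(L-r)$. Induction gives $N(L)\le2^L$. ∎

Define
$$\Xi(\varphi,t)=\sum_{a\in\mathcal P}w_a(\varphi,t).$$
This is $P_V$ for the weights (2). On $\mathcal T$, we therefore have $e^{-2\epsilon n}\le|\Xi|\le e^{\epsilon n}$ throughout $\Omega$. Unless stated otherwise, we set $t=0$, so that $\Xi=K_{0,0}$.

For real $\varphi$, the function $\Xi$ is real, has no zeros and has integral one. It is therefore positive. With $\Xi^x=\Xi(\varphi+\frac\pi2x)$, the function
$$g_0(x):=2^{-n}\Xi^x=2^{-n}\sum_{a\in\mathcal P}C(a)(-1)^{a\cdot x}$$
is a probability distribution. By (4) and Markov's inequality, $\|K^+_{0,0}-K_{0,0}\|_0\le2^{-0.3n}$ with high probability. In that case,
$$\max_x|g(x)/g_0(x)-1|\le2^{-n/4}.\tag{9}$$
This proves positivity of $g$. It also lets us replace $g$ by $g_0$ in all remaining proofs.

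The marginal $g_0(x_1,\dots,x_j)$ equals $2^{-j}P_V$ for the weights
$$\mathbf 1[\gamma\subseteq[j]]\,(-1)^{\gamma\cdot x}C(\gamma).\tag{10}$$
Take $L=\lceil(k+3)\alpha^{-1}\ln n\rceil$. Polymers of rank at most $L$ are among the linked sets of size at most $L/\lambda$. There are at most $ne^{\alpha L}$ such sets, and they can be listed by adding one vertex at a time. Each $C(\gamma)$ is computed from the $2^{|\gamma|}$ terms of (2).

Lemma A.2 now gives any marginal to relative error $O(ne^{-\alpha L})$ in polynomial time. Sampling the bits in order incurs total variation error $O(n^2e^{-\alpha L})=o(n^{-k})$. ∎

### A.3 Proof of Theorem 3.6

#### Step 1: a Wick formula

**Lemma A.3.** For any labels, each of the functions
$$A_x\overline{A_y}-K_{x,y},\qquad A_{x_1}A_{x_2}\overline{A_{x_3}A_{x_4}}-K_{x_1,x_3}K_{x_2,x_4}-K_{x_1,x_4}K_{x_2,x_3}$$
satisfies $\mathbb E_\vartheta\|\cdot\|_R\le2^{-n/20}$.

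*Proof.* All frequencies of $C(a;s)$ have $|\mathbf k|_1=2|a|$. By (3), the first expectation is at most $2^{-0.495n}(1+\sqrt2e^{-2R})^n$, which suffices.

For the second function, replacing $K$ by $K^+$ costs at most $4\cdot2^{-0.3n}$, by (4). The resulting function is
$$\mathcal R=4^{-n}\sum_{\mathbf z=(z^1,\dots,z^4)}\pm(1-\iota_1-\iota_2)\,e^{i(\Psi(z^1)+\Psi(z^2)-\Psi(z^3)-\Psi(z^4))}.$$
Here $\iota_1$ indicates that the Hamming distances $d(z^1,z^3)$ and $d(z^2,z^4)$ are both at most $n/100$. The indicator $\iota_2$ is defined in the same way from $d(z^1,z^4)$ and $d(z^2,z^3)$. Only quadruples with $\iota_1=\iota_2$ contribute.

Fix a frequency $\mathbf k=z^1+z^2-z^3-z^4\in\{0,\pm2,\pm4\}^n$, with support $I$. We claim that
$$\mathbb E_\vartheta|\hat{\mathcal R}(\mathbf k)|\le2^{600|I|}\,2^{-0.08n}.\tag{11}$$
If $|I|>n/200$, this follows from the trivial bound $4^n$. Assume that $|I|\le n/200$.

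At each vertex outside $I$, the four signs are $\pm(1,1,1,1)$, $\pm(1,-1,-1,1)$ or $\pm(1,-1,1,-1)$. Let $a$ and $b$ be the sets of vertices of the second and third types. The distances defining $\iota_1$ lie between $|a|$ and $|a|+|I|$, and those defining $\iota_2$ lie between $|b|$ and $|b|+|I|$. So a contributing quadruple satisfies
$$|a|,|b|\le n/100\qquad\text{or}\qquad|a|,|b|>n/200.\tag{12}$$

Let $E(a,b)$ be the set of edges between $a$ and $b$. For an edge with both ends outside $I$, the coefficient of its angle in the phase is $\pm4$ if it lies in $E(a,b)$, and zero otherwise. Since $\mathbb Ee^{4i\theta_{uv}}=0$, the terms of two quadruples $\mathbf z,\mathbf z'$ are orthogonal in $L^2(\vartheta)$ unless $E(a,b)=E(a',b')$.

Given this edge set, we count the pairs $(a',b')$ satisfying (12). The first case allows at most $2^{0.162n}$ pairs.

In the second case, choose $a_0\subseteq a'$ of size $\lfloor n/200\rfloor$. Rank expansion gives $|N[a_0]|\ge0.99n$. The set $b'\cap N[a_0]$ is exactly the set of neighbors of $a_0$ in the given edge set. Thus $b'$ is determined by $a_0$ and one further set of size at most $n/100$. The same argument applies to $a'$. This case allows at most $2^{2(0.046+0.081)n}$ pairs, so there are at most $2^{0.255n}$ pairs in all.

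There are at most $16^{|I|}6^n$ choices of $\mathbf z$. Given $(a',b')$, there are at most $16^{|I|}2^n$ choices of $\mathbf z'$. Hence
$$\mathbb E_\vartheta|\hat{\mathcal R}(\mathbf k)|^2\le16^{2|I|}(12/16)^n\,2^{0.255n}\le16^{2|I|}\,2^{-0.16n},$$
which proves (11). Summing over $\mathbf k$ gives
$$\mathbb E_\vartheta\|\mathcal R\|_R\le2^{-0.08n}(1+2^{602}e^{-500})^n\le2^{-0.07n}.\qquad∎$$

Let $\Sigma=\{\varphi:|\operatorname{Im}\varphi_v|\le R\text{ for all }v\}$. If $W$ is periodic and analytic near $\Sigma$, shifting contours gives $|\hat W(\mathbf k)|\le e^{-R|\mathbf k|_1}\sup_\Sigma|W|$. Therefore
$$\Big|\int WF\Big|\le\|F\|_R\,\sup_\Sigma|W|.\tag{13}$$
This bound is deterministic, so $W$ may depend arbitrarily on $\vartheta$.

#### Step 2: covariance bounds

Work on $\mathcal T$. Call a function of $\varphi$ *admissible* if it has a periodic analytic extension near $\Sigma$ that is bounded on $\Sigma$ by an absolute constant. Real translates of admissible functions are admissible. Put
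$$\beta_j=\frac{K_{e_j,0}}\Xi,\qquad\beta_j^*=\frac{K_{0,e_j}}\Xi,\qquad\kappa_{jk}=\frac{K_{e_j,e_k}}\Xi-\beta_j\beta_k^*,\qquad\kappa=\frac1n\sum_j\kappa_{jj}.$$
Term by term in $a$, we have $K_{y,x}=\overline{K_{x,y}}$ for real $\varphi$, so $\beta^*_j=\bar\beta_j$ there. Likewise,
$$\partial_kK_{x,y}=iK_{x+e_k,y}-iK_{x,y+e_k}.\tag{14}$$

Let $\nabla_k=\partial_{t_k}+i\partial_k$. Since $\Xi$ has no zeros on the convex set $\Omega$, it has an analytic logarithm there. By (2) and (14), at $t=0$,
$$\beta_j=\partial_{t_j}\ln\Xi,\qquad\beta_k^*=\nabla_k\ln\Xi,\qquad\kappa_{jk}=\partial_{t_j}\nabla_k\ln\Xi\quad(j\ne k).$$

If $\partial$ is the derivative in $t_j$ or in $\varphi_j$, then
$$\partial\ln\Xi=\sum_{\gamma:\,j\in N[\gamma]}(\partial w_\gamma)\,P_{V\setminus N[\gamma]}/P_V.$$
By (6), (7) and Lemma A.2, its modulus is at most $2\epsilon$ on $\Omega$.

An analytic function bounded by $B$ on a polydisc of radius $\alpha$ has a gradient of $\ell_1$-norm at most $B/\alpha$ at the center. This is Cauchy's estimate on a complex line with suitably chosen phases. Applied to $\nabla_k\ln\Xi$ in the variables $t$, it gives $\sum_{j\ne k}|\kappa_{jk}|\le4\epsilon/\alpha\le1$.

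Finally, $K_{e_j,e_j}=\Xi-2\sum_{\gamma\ni j}w_\gamma P_{V\setminus N[\gamma]}$, so $|\kappa_{jj}-1|\le2\epsilon+8\epsilon^2$. Thus, whenever all $|\operatorname{Im}\varphi_v|<R+1$,
$$|\kappa-1|\le\tfrac12,\qquad\sum_j|\kappa_{jk}|\le3.\tag{15}$$
It follows that $\operatorname{Re}\beta_j$, $\operatorname{Im}\beta_j$ and $\kappa_{jk}$ are admissible. By Cauchy's estimate, so is $\partial_j\kappa/\kappa$.

#### Step 3: a law of large numbers

For real $\varphi$, define
$$\xi=\frac{A_0}{\sqrt\Xi},\qquad\eta_j=\frac{A_{e_j}-\beta_jA_0}{\sqrt\Xi},\qquad Y=|\xi|^2,\qquad X_j=\bar\xi\eta_j.$$
To obtain a statement about a single circuit, we use two outcomes. Let $y\in\mathbb F_2^n$ be uniform, and let a tilde denote evaluation at $\varphi+\frac\pi2y$. Write
$$\langle F\rangle=\mathbb E_{\vartheta,y}\Big[\mathbf 1_{\mathcal T}\int F\,\Xi\tilde\Xi\Big].$$
This is integration against a positive measure of mass at most one, because $\mathbb E_y\tilde\Xi=1$.

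**Lemma A.4.** Let the $c_j$ be real admissible functions. Each average $S$ in the list
$$\frac1n\sum_j(|\eta_j|^2-\kappa_{jj}),\quad\frac1n\sum_j\eta_j^2,\quad\frac1n\sum_jc_jX_j,\quad\frac1n\sum_j\eta_j\tilde\eta_j,\quad\frac1n\sum_j\eta_j\overline{\tilde\eta_j}$$
satisfies $\langle|S|^2\rangle=O(1/n)$.

*Proof.* Expand $\Xi\tilde\Xi|S|^2$ as an average over pairs $(j,k)$. Each pair gives a bounded number of terms $WF$, where $F$ is $1$, $A_x\overline{A_{x'}}$ or $A_{x_1}A_{x_2}\overline{A_{x_3}A_{x_4}}$. The weight $W$ is an admissible function times one of $1$, $\tilde\Xi$, $\Xi\tilde\Xi$ or $\tilde\Xi/\Xi$. Hence $\sup_\Sigma|W|=O(2^{n/100})$.

By Lemma A.3 and (13), we may replace each $F$ by its Wick expansion in $K$, with exponentially small error.

Pairings between an unshifted and a shifted amplitude are negligible. Indeed, for fixed $x,x'$, the set $x+x'+y$ lies in $N[a]$ with probability $2^{r^a-n}$. So (3) gives
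$$\mathbb E_{\vartheta,y}\|K_{x,x'+y}\|_0\le\sum_{a\in\mathcal P}2^{r^a-n}2^{-(r^a-|a|)/2}\le2^{-0.4n}.$$
The other factor $K$ is at most $2^{0.081n}$, by (4).

In the remaining pairings, $\xi$ with $\bar\xi$ gives $1$, $\eta_j$ with $\bar\xi$ gives $0$, and $\eta_j$ with $\bar\eta_k$ gives $\kappa_{jk}$. The $(j,k)$ terms of the five squares therefore become, respectively,
$$|\kappa_{jk}|^2,\qquad2\kappa_{jk}^2,\qquad c_jc_k\kappa_{jk},\qquad\kappa_{jk}\tilde\kappa_{jk},\qquad\kappa_{jk}\tilde\kappa_{kj}.$$
By (15), each has average $O(1/n)$ over $(j,k)$. ∎

#### Step 4: integration by parts

From (14) and $\partial_jA_x=iA_{x+e_j}$, we get
$$\partial_j\Xi=-2\Xi\operatorname{Im}\beta_j,\qquad\partial_jY=-2\operatorname{Im}X_j.$$
Let $J_j=\Xi\operatorname{Im}X_j=\frac12(Y\partial_j\Xi-\partial_j|A_0|^2)$. We also have
$$\partial_j^2\Xi=2\Xi(\kappa_{jj}+|\beta_j|^2-1),\qquad\partial_j^2|A_0|^2=2\Xi(|\eta_j+\beta_j\xi|^2-Y).$$
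Combining these identities gives
$$\partial_jJ_j=-\Xi\big(|\eta_j|^2-\kappa_{jj}Y+2\operatorname{Re}\beta_j\operatorname{Re}X_j\big).$$

Fix $\zeta>0$ and $\tau\in\mathbb R$. Set
$$f(Y)=e^{-\zeta Y},\qquad\psi(Y)=Yf'(Y)+(1-Y)f(Y),\qquad\omega=(\Xi/\tilde\Xi)^{i\tau}.$$
The function
$$D_j=\frac1{\Xi\tilde\Xi}\,\partial_j\Big(J_j\,f(Y)\,\psi(\tilde Y)\,\frac{\tilde\Xi\,\omega}\kappa\Big)$$
has $\langle D_j\rangle=0$, since the derivative of a smooth periodic function integrates to zero. The product rule gives
$$\begin{aligned}\frac\kappa\omega D_j={}&-\psi(\tilde Y)\Big[f(Y)\big(|\eta_j|^2-\kappa_{jj}Y\big)+2f'(Y)(\operatorname{Im}X_j)^2\Big]\\&-2f(Y)\psi'(\tilde Y)\operatorname{Im}X_j\operatorname{Im}\tilde X_j\\&+f(Y)\psi(\tilde Y)\big[d_j\operatorname{Im}X_j-2\operatorname{Re}\beta_j\operatorname{Re}X_j\big].\end{aligned}$$
Here $d_j=-2(1-i\tau)\operatorname{Im}\tilde\beta_j-2i\tau\operatorname{Im}\beta_j-\partial_j\kappa/\kappa$ is a fixed linear combination of real admissible functions.

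Now average over $j$, using
$$2(\operatorname{Im}X_j)^2=Y|\eta_j|^2-\operatorname{Re}(\bar\xi^2\eta_j^2),\qquad2\operatorname{Im}X_j\operatorname{Im}\tilde X_j=\operatorname{Re}\big(X_j\overline{\tilde X_j}-X_j\tilde X_j\big).$$
The functions $f$, $\sqrt Yf$, $Yf'$, $\psi$ and $\sqrt Y\psi'$ are bounded. Therefore
$$\frac1n\sum_jD_j=-\omega\,\psi(Y)\psi(\tilde Y)+O_{\zeta,\tau}\Big(\sum|S|\Big),$$
where the last sum contains a bounded number of averages from Lemma A.4. It follows that
$$\langle\omega\,\psi(Y)\psi(\tilde Y)\rangle=O_{\zeta,\tau}(n^{-1/2}).\tag{16}$$

#### Step 5: the limit law

Put $Y^x=Y(\varphi+\frac\pi2x)=q(x)/g_0(x)$, and define
$$\Phi_\tau(\zeta)=\sum_xg_0(x)(\Xi^x)^{i\tau}e^{-\zeta Y^x},\qquad M(\zeta)=\frac d{d\zeta}\big[(1+\zeta)\Phi_\tau(\zeta)\big]=\sum_xg_0(x)(\Xi^x)^{i\tau}\psi(Y^x).$$
Both $\Xi$ and $Y$ are $\pi$-periodic in each coordinate. By translation invariance, the left side of (16) equals $\mathbb E_\theta[\mathbf 1_{\mathcal T}|M(\zeta)|^2]$. Also $|M(\zeta)|\le2+\zeta$, because $\sum_xg_0(x)Y^x=1$. Integrating in $\zeta$ and using dominated convergence gives
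$$\Phi_\tau(\zeta)-\frac{\Phi_\tau(0)}{1+\zeta}\to0\quad\text{in probability}.\tag{17}$$
For $\tau=0$, the Laplace transform of $Y^x$ under $g_0$ thus converges to that of a unit exponential variable. This proves the first assertion of the theorem.

Next let $Q=\sum_xg_0(x)(Y^x)^2$. Lemma A.3 and (13), with $W=1/\Xi$, give
$$\mathbb E_\theta[\mathbf 1_{\mathcal T}Q]=\mathbb E_\vartheta\Big[\mathbf 1_{\mathcal T}\int\frac{|A_0|^4}\Xi\Big]=2+o(1).$$
Weak convergence gives $Q\ge2-o(1)$ with high probability. Since $Q\ge0$, these two facts imply $Q\to2$ in probability.

This second moment bound makes $|Y^x-1|$ and $Y^x\ln Y^x$ uniformly integrable. The remaining limits follow from $\frac12\mathbb E|\mathcal E-1|=1/e$ and $\mathbb E[\mathcal E\ln\mathcal E]=1-\gamma_{\rm E}$. Equation (9) transfers all conclusions to $g$. ∎

### A.4 Proof of Example 3.2

Let $p=c\ln n/n$ and $\lambda=c_0\ln n$, with $c_0<c$ to be chosen. Fix a small $\delta>0$ with $c(1-\delta)>1$.

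If $|a|=\ell$ and $\lambda\ell\le\delta n$, summing over the possible sets $\partial a$ gives
$$\Pr[r^a<\lambda\ell]\le e^{-p\ell(1-\delta)n}\sum_{j\le\lambda\ell}\frac{(np\ell)^j}{j!}\le n^{-\ell[c(1-\delta)-c_0\ln(ec/c_0)]}.$$
For small $c_0$, the bracket exceeds one. The union bound over all such nonempty $a$ then tends to zero.

If a set with $|a|>\delta n/\lambda$ has $r^a<0.99n$, it has no edge to some disjoint set of size at least $n/100$. The probability that such a pair exists is at most $4^n\exp(-c\delta n/(100c_0))$, which also tends to zero for small $c_0$.

Finally, Chernoff's bound gives $\Delta=O(\ln n)$ with high probability. ∎

### A.5 Proof of Corollary 3.7

Work on $\mathcal T$ and on the events of Appendix A.4. Here $\epsilon=n^{-\Omega(1)}$ and $\Delta=O(\ln n)$. Every singleton is a polymer, so $|m_v|\le\epsilon$.

**The envelope is close to a product.** Let $m'_v$ be the conditional mean of $(-1)^{x_v}$ under $g_0$, given $x_1,\dots,x_{v-1}$. Using the weights (10) with $j=v-1$ to define $P_U$, we have
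$$m'_v=m_v\frac{P_{V\setminus N[v]}}{P_V}+\sum_{\gamma:\ \max\gamma=v,\ |\gamma|\ge2}\pm C(\gamma)\frac{P_{V\setminus N[\gamma]}}{P_V}.$$
The first fraction is a product of at most $\Delta+1$ inverse ratios, and $\Delta\epsilon\to0$. Estimating each ratio by (8) gives, uniformly in $x$,
$$|m'_v-m_v|\le O(\Delta)\Big(\sum_{u:\,1\le\mathrm{dist}(u,v)\le2}|m_um_v|+\sum_{\substack{|\gamma|\ge2\\N[\gamma]\cap N[v]\ne\emptyset}}|C(\gamma)|(1-\epsilon)^{-r^\gamma}\Big).$$

By (6) and (7), polymers of size greater than $\ell_0$ contribute $O(\Delta^2\epsilon^{3\ell_0})$. This is at most $1/n$ for a large constant $\ell_0$. Only polylogarithmically many terms remain. Each has $(1-\epsilon)^{-r^\gamma}\le2$ and occurs for polylogarithmically many $v$. The chain rule for relative entropy and Cauchy–Schwarz now give
$$D_{\rm KL}(g_0\|q^\otimes)\le\sum_v\mathbb E_{g_0}\frac{(m'_v-m_v)^2}{1-m_v^2}\le o(1)+B\,\mathrm{polylog}(n),$$
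where
$$B=\sum_{\{u,v\}\text{ linked},\ u\ne v}m_u^2m_v^2+\sum_{\gamma\text{ linked},\ 2\le|\gamma|\le\ell_0}C(\gamma)^2.$$

We bound the unconditional mean of $B$. The products $m_u$ and $m_v$ share at most one angle, and $\mathbb E\cos^4=3/8$. Hence $\mathbb E_\theta m_u^2m_v^2\le\frac32\,2^{-r^{\{u,v\}}}$. So it suffices to bound the mean of $\sum2^{-r^\gamma}$ over linked sets of each fixed size $\ell\ge2$.

Such a set lies in a subtree of $G$ with $j\le2\ell$ vertices. The expected number of these subtrees is $O(n^jp^{j-1})=n^{1+o(1)}$. Given that one is present, each of the other $n-j$ vertices is independently adjacent to $\gamma$ with probability $1-(1-p)^\ell$. The conditional mean of $2^{-r^\gamma}$ is therefore at most
$$\Big(\frac{1+(1-p)^\ell}2\Big)^{n-j}=n^{-c\ell/2+o(1)}.$$
Thus $\mathbb EB\le n^{1-c+o(1)}$. Since $c>1$, the Markov and Pinsker inequalities give $d_{\rm TV}(g_0,q^\otimes)\to0$.

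**The size of the biases.** Let $\sigma^2=\sum_vm_v^2$. Its mean is the quantity $T_n$ of [1]:
$$\mathbb E\sigma^2=T_n=\tfrac n2(1-p/2)^{n-1}=\big(\tfrac12+o(1)\big)n^{1-c/2}.$$
For $u\ne v$, independence of the edges and angles gives
$$\mathbb Em_v^4=\tfrac38(1-5p/8)^{n-1},\qquad\mathbb Em_u^2m_v^2=\tfrac14(1-p/2)^{2n-4}(1-5p/8).$$
Hence $\operatorname{Var}\sigma^2=O(n^{1-5c/8}+pT_n^2)$, which is $o(T_n^2)$ for $c\le2$. In probability, $\sigma^2$ therefore tends to $0$, $1/2$ or $\infty$ in cases (a), (b) and (c), respectively.

Under $q^\otimes$, the variable $\ln(2^nq^\otimes(x))$ is a sum of independent terms of size $O(\epsilon)$. Its mean is $(1+o(1))\sigma^2/2$ and its variance is $(1+o(1))\sigma^2$. Since $d_{\rm TV}(g_0,q^\otimes)\to0$, the variable $\ln\Xi^x$ under $g_0$ has the same limiting behavior.

**Cases (a) and (b).** Let $s\in\{0,1/2\}$ be the limit of $\sigma^2$. Under $g_0$, the variable $\ln\Xi^x$ converges to a normal variable with mean $s/2$ and variance $s$. By (17), it is asymptotically independent of $Y^x$.

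The uniform distribution has density $1/\Xi^x$ with respect to $g_0$. This density and its weak limit both have mean one, so it is uniformly integrable. Changing to the uniform measure therefore moves the normal mean to $-s/2$ and leaves the independent exponential unchanged. Since $2^nq(x)=\Xi^xY^x$, both cases follow.

**Case (c).** The set $\mathcal B=\{x:\Xi^x\ge e^{\sigma^2/4}\}$ has uniform measure at most $e^{-\sigma^2/4}\to0$. Chebyshev's inequality under $q^\otimes$ gives $g_0(\mathcal B^c)\to0$. By Cauchy–Schwarz,
$$q(\mathcal B^c)\le\big(Q\,g_0(\mathcal B^c)\big)^{1/2}\to0.$$
Markov's inequality on $\mathcal B^c$ now shows that $2^nq(x)\to0$ in probability for uniform $x$. ∎
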